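# Using the Draws Twice: Dimension Thresholds for Fitted Gaussian Proposals in Bridge Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed proposal, the error of bridge sampling is controlled by the overlap $H$ of posterior and proposal, in any dimension and without moment conditions. We ask how far this extends to the Gaussian proposal with the sample mean and full sample covariance of $S$ independent posterior draws in $\mathbb R^d$, used with $S$ proposal draws. We assume neither moments nor smoothness of the posterior density. For every posterior, the overlap count $2SH$ vanishes as $d\to\infty$ if $S\le(1-\delta)d^2/(32\log d)$, and Gaussian posteriors show that the constant 32 is sharp. Reusing the fitting draws in the estimator imposes a stricter limit. If the overlap is neither vanishing nor nearly perfect, the usual confidence intervals have asymptotically nominal coverage if and only if $d=o(S^{1/4})$. For Gaussian posteriors with $\sqrt S\ll d\ll S$, the error diverges while the overlap diagnostic reports a value of order $S$. Finally, suppose that the overlap count diverges and that the overlap is not nearly perfect. Then a closed-form leverage correction restores nominal coverage without sample splitting, provided that $d=O(\sqrt S/\log^2S)$ or $H=O(\log^{-5}S)$.

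**Keywords:** Leave-one-out; Marginal likelihood; Monte Carlo standard error; Sample covariance; Sample splitting.

## 1 Introduction

Bridge sampling (Bennett, 1976; Meng and Wong, 1996) estimates a marginal likelihood $\mathcal Z$ by comparing posterior draws with draws from a proposal. Micaletto (2026), henceforth M26, gave a finite-sample theory for a proposal fixed in advance. With $N$ draws in total, it controls the error through the overlap count $NH$, validates the Monte Carlo standard error (MCSE), and supplies a statistic $\widehat n_{\rm eff}$ that certifies the overlap. Dimension and moments play no part.

In applications the proposal is fitted, most often as a Gaussian with the mean and covariance of the posterior draws (Overstall and Forster, 2010; Gronau et al., 2020). Theorem 22 of M26 shows that fitting has no first-order effect, even when the same draws are then used in the estimator. That theorem fixes the target and the number of parameters, and it requires a convergent fit and square-integrable Lipschitz constants. The remaining bias is described heuristically. Two questions are left. How much overlap can a fitted Gaussian have? Up to what dimension can the fit be ignored?

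We answer both without moment conditions, although the sample covariance then need not converge. Let $p$ be the posterior and $g$ the proposal. With equal sample sizes, a posterior draw enters the estimator with weight $\pi=g/(p+g)$, and $p\pi\le g$. The draws that carry weight therefore have Gaussian tails, whatever $p$ is. In high dimension their squared Mahalanobis distances are close to $d$, and including one of them in the fit raises its own log proposal density by about $d^2/(2S)$. This is Akaike's penalty, with no adjustment for misspecification. Other draws may be extreme outliers, but their leverages sum to at most $d+1$, and this is enough to control them.

**Contributions.** Throughout, the posterior draws are independent, both samples have size $S$, and the proposal is the full-covariance Gaussian fit.

(i) *A ceiling on the overlap.* For $d\ge\sqrt S$ and every posterior, $\mathbb EH\le\exp\{-(1-o(1))d^2/(16S)\}+\exp(-S^{1/5})$ (Theorem 2). Gaussian posteriors attain the exponent $d^2/(16S)$ when $\sqrt S\ll d\ll S$ (Theorem 4). The overlap-based guarantees thus need about $d^2/(32\log d)$ draws or more for every posterior, with or without splitting.

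(ii) *The threshold for reusing the draws.* If $NH\to\infty$ and $d^2=o(S)$, reuse lowers $\log\widehat{\mathcal Z}$ by $wd^2/(2S)$, up to an explicit remainder, where $w\in[2H,1]$ is an overlap functional (Theorem 6). For every sequence of posteriors whose overlap is neither vanishing nor nearly perfect, MCSE intervals are asymptotically valid if and only if $d=o(S^{1/4})$. For poor overlap, with $w$ bounded below, the threshold is $d\asymp(S/H)^{1/4}$ (Corollary 7).

(iii) *A false certificate.* For Gaussian posteriors with $\sqrt S\ll d\ll S$, reuse gives an error of about $-d^2/(4S)$. Yet $\widehat n_{\rm eff}$ is of order $S$, even when $NH\to0$ (Theorem 4).

(iv) *A correction.* Suppose that $NH\to\infty$ and that the overlap is not nearly perfect. Adding an explicit function of the leverage to each posterior log ratio restores nominal coverage if $d=O(\sqrt S/\log^2S)$. If $H=O_{\mathbb P}(\log^{-5}S)$, it does so with no further condition on $d$ (Theorem 5).

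### 1.1 Related work and what is new

**Fitting the proposal.** Wong et al. (2020) studied the same-draw bias by simulation. The usual remedy is to split the sample (Overstall and Forster, 2010; Wang et al., 2022; Metodiev et al., 2023). Micaletto and Vehtari (2025) observed that the sample-covariance proposal becomes unreliable earlier than operator-norm bounds suggest. Theorem 2 identifies an obstruction at the scale $d^2/S$.

**The scale $d^2$.** Learning a Gaussian in total variation takes order $d^2$ draws (Ashtiani et al., 2020). Beh et al. (2025) show that polynomially many fitting draws suffice for some Gaussian importance samplers in rare-event problems. Our ceiling concerns one fitting rule, but it holds for each posterior separately and has a sharp exponent.

**Leave-one-out arguments.** The difference between in-sample and out-of-sample log density is classical (Akaike, 1974), as is its connection with cross-validation (Stone, 1977). Under misspecification its mean is Takeuchi's (1976) trace, which for a Gaussian fit involves fourth moments. Delyon and Portier (2016) use leave-one-out density estimates as importance weights. Limit theorems for cross-validation (Austern and Zhou, 2020; Bayle et al., 2020) and for orthogonal moments without splitting (Chen et al., 2022) assume that the fit is stable. We take from this literature the idea of differencing in one observation at a time. We cannot assume stability, since one outlier can change a sample covariance arbitrarily.

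**What is new.** To our knowledge, the ceiling for every posterior, the moment-free bias formula with its sharp threshold, the false certificate, and the limit theorem for the corrected estimator are new. The estimating-equation framework and the overlap notation follow M26.

## 2 Setting

### 2.1 The fitted proposal and the estimator

**Assumption 1 (Independent sampling).** For each $S$, $p=f/\mathcal Z$ is a Lebesgue density on $\mathbb R^d$ with $1\le d\le S-2$. The draws $X_1,\dots,X_S$ are i.i.d. from $p$, with sample mean $\widehat\mu$ and sample covariance $\widehat\Sigma$ (divisor $S$). Given these draws, $Y_1,\dots,Y_S$ are i.i.d. from $\widehat g=\mathcal N(\widehat\mu,\widehat\Sigma)$.

Both $d$ and $p$ may depend arbitrarily on $S$, and limits are taken as $S\to\infty$. For a possibly random $a>0$, $O_{\mathbb P}(a)$ denotes a variable whose ratio to $a$ is tight, and $o_{\mathbb P}(a)$ one whose ratio tends to zero in probability. We write $Pu=\int up$.

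Define the responsibility $\pi_c=e^c\widehat g/(f+e^c\widehat g)$ and the estimating function
$$W(c)=\sum_{i=1}^S\{1-\pi_c(Y_i)\}-\sum_{j=1}^S\pi_c(X_j).$$
The *same-draw estimator* of $c^\star=\log\mathcal Z$ is $\widehat c=\sup\{c:W(c)>0\}$, which is the root of $W$ whenever it is finite. Its error is $\Delta=\widehat c-c^\star$.

### 2.2 Overlap and the MCSE

Let $N=2S$ and $\pi=\pi_{c^\star}=\widehat g/(p+\widehat g)$. The overlap functionals of M26 are now random, through $\widehat g$:
$$H=\tfrac12P\pi,\qquad I=4H\in(0,1],\qquad\beta=1-I,\qquad n=NH.$$
For a fixed proposal, the asymptotic variance of $\Delta$ is $\beta/n$. We also need the share of the information that comes from the posterior draws,
$$w=P[\pi(1-\pi)]/P\pi.$$
Since $\widehat g(1-\pi)=p\pi$, Jensen's inequality gives $P[\pi(1-\pi)]=\mathbb E_{\widehat g}(1-\pi)^2\ge(P\pi)^2$. Hence $I/2\le w\le1$.

Let $\widehat\pi$ denote the responsibilities at $\widehat c$. Put $\widehat n=\sum_j\widehat\pi(X_j)=\sum_i\{1-\widehat\pi(Y_i)\}$, and let $\widehat{\mathcal I}$ be the sum of $\widehat\pi(1-\widehat\pi)$ over all draws. The certificate $\widehat n_{\rm eff}$ is $S$ times the sum of the two unbiased within-sample variances of $\widehat\pi$, and the MCSE is $\widehat\sigma=\widehat n_{\rm eff}^{1/2}/\widehat n$. Expanding the variances gives
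$$\widehat n_{\rm eff}=\frac S{S-1}\Big(2\widehat n-\widehat{\mathcal I}-\frac{2\widehat n^2}S\Big),\qquad\text{so}\qquad\widehat\sigma^2\le\frac{2S}{(S-1)\widehat n}.\tag{1}$$

### 2.3 Leverage and the corrected estimator

Define the leverage and the self-influence of $X_j$ by
$$h_j=\frac{1+(X_j-\widehat\mu)^\top\widehat\Sigma^{-1}(X_j-\widehat\mu)}S,\qquad\omega_j=\frac{Sh_j^2}{2(1-h_j)}+\frac12\log(1-h_j).$$
The *corrected estimator* replaces $\widehat g(X_j)$ by $e^{-\omega_j}\widehat g(X_j)$, which removes $X_j$ from its own fit (Appendix A). The proposal draws and their terms are unchanged, and no new evaluation of $f$ is needed. We write $W^\circ$, $\widehat c^{\,\circ}$, $\Delta^\circ$ and $\widehat\sigma_\circ$ for the corrected quantities.

**Lemma 1 (Reuse lowers the estimate).** Almost surely $\sum_jh_j=d+1$, $\omega_j\ge0$ for all $j$, and $\widehat c\le\widehat c^{\,\circ}$.

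## 3 A ceiling on the overlap

### 3.1 A bound for every posterior

Let $\rho(p,g)=\int\sqrt{pg}$. A bridge computation with $S_1$ posterior draws and $S_2$ proposal draws has overlap count
$$\int\frac{S_1p\cdot S_2g}{S_1p+S_2g}\le\tfrac12\sqrt{S_1S_2}\,\rho(p,g).\tag{2}$$
In particular $H\le\rho(p,\widehat g)/4$.

**Theorem 2 (Overlap ceiling).** For each $\delta\in(0,1)$ there is $S_0$ such that, under Assumption 1, for all $S\ge S_0$, all $d\ge\sqrt S$ and every $p$,
$$\mathbb E\,\rho(p,\widehat g)\le\exp\Big\{-(1-\delta)\frac{d^2}{16S}\Big\}+\exp(-S^{1/5}).$$

The proof shows that two independent fits overlap poorly with each other. No single density can then overlap well with a typical fit.

**Corollary 3 (Draws needed for the fit).** Let Assumption 1 hold with $d\to\infty$.

(a) If $S\le(1-\delta)d^2/(32\log d)$ for a fixed $\delta\in(0,1)$, then $\mathbb En\to0$.

(b) If $S=o(d^2/\log d)$, then the expected overlap count of $\widehat g$ tends to zero for any $S_1,S_2$ that are polynomial in $d$.

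The corollary concerns only the fit. It therefore also applies when the bridge step uses fresh posterior draws.

### 3.2 Sharpness and a false certificate

**Theorem 4 (Gaussian posteriors).** Under Assumption 1, let $p$ be Gaussian, $d/S\to0$ and $d^2/S\to\infty$. Then:

(a) $\log H=-(1+o_{\mathbb P}(1))\,d^2/(16S)$;

(b) $\Delta=-(1+o_{\mathbb P}(1))\,d^2/(4S)$, while $\widehat\sigma=O_{\mathbb P}(S^{-1/2})$ and $S/\widehat n_{\rm eff}=O_{\mathbb P}(1)$.

By (a), $n\to\infty$ in probability when $S=\lceil(1+\delta)d^2/(32\log d)\rceil$. The constants 16 and 32 are therefore sharp.

For a fixed proposal, Proposition 12 of M26 shows that a run with small $n$ is unlikely to report a large $\widehat n_{\rm eff}$. Part (b) shows that this guarantee does not extend to reused draws. With $S=\lceil d^{3/2}\rceil$, the true overlap count tends to zero and the error is about $-\sqrt d/4$, yet the certificate has the largest possible order.

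## 4 Using the draws twice

**Assumption 2 (Growing overlap count).** $n\to\infty$ in probability.

Put
$$b=\frac{d^2}{2S},\qquad r=\frac{d\log^2S}S,\qquad\varepsilon=n^{-1/2}+r.$$
Theorem 2 with $\delta=1/2$ shows that Assumption 2 forces $d^2\le64S\log S$ for large $S$. Hence $\varepsilon\to0$ in probability.

### 4.1 The corrected estimator

**Theorem 5 (Validity after correction).** Let Assumptions 1 and 2 hold.

(a) $\Delta^\circ=O_{\mathbb P}(\varepsilon)$ and $n\widehat\sigma_\circ^2=\beta+o_{\mathbb P}(1)$.

(b) If also $1/\beta=O_{\mathbb P}(1)$ and $r\sqrt n=O_{\mathbb P}(1)$, then $\Delta^\circ/\widehat\sigma_\circ\Rightarrow\mathcal N(0,1)$, asymptotically independently of $(w,I)$.

Since $r^2n=2Hd^2\log^4S/S$, the condition on $r\sqrt n$ holds if $d=O(\sqrt S/\log^2S)$. It also holds if $H=O_{\mathbb P}(\log^{-5}S)$. By Theorem 4(a), the corrected intervals are thus valid for Gaussian posteriors at $S=\lceil(1+\delta)d^2/(32\log d)\rceil$, just above the bound of Corollary 3.

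### 4.2 The bias and the threshold

**Theorem 6 (Bias from reuse).** Let Assumptions 1 and 2 hold.

(a) $\Delta\le-\frac13w\min(b,1)+O_{\mathbb P}(\varepsilon)$, while $n\widehat\sigma^2\le2+o_{\mathbb P}(1)$.

(b) If $d^2/S\to0$, then $n\widehat\sigma^2=\beta+o_{\mathbb P}(1)$ and
$$\Delta=\Delta^\circ-(1+o_{\mathbb P}(1))\,\frac{w\,d^2}{2S}+o_{\mathbb P}(\varepsilon).$$

The posterior enters the bias only through $w$. Its kurtosis, which need not exist, does not appear.

For fixed $\alpha\in(0,1)$, let $\mathcal C_\alpha$ be the uncorrected interval $\widehat c\pm z_{1-\alpha/2}\widehat\sigma$.

**Corollary 7 (Dimension threshold).** Let Assumptions 1 and 2 hold, with $1/\beta=O_{\mathbb P}(1)$.

(a) If $d^4H/S\to0$ in probability, then $\mathbb P(c^\star\in\mathcal C_\alpha)\to1-\alpha$.

(b) If $1/w=O_{\mathbb P}(1)$ and $d^4H/S\to\infty$ in probability, then $\mathbb P(c^\star\in\mathcal C_\alpha)\to0$.

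(c) If $1/I=O_{\mathbb P}(1)$, then $\mathbb P(c^\star\in\mathcal C_\alpha)\to1-\alpha$ if and only if $d=o(S^{1/4})$.

For the Gaussian fit, (a) extends the MCSE guarantee in Theorem 22 of M26 to arbitrary tails and growing dimension. Parts (b) and (c) show where that extension stops. The next result shows that the hypotheses can be met at every order of overlap.

**Proposition 8 (Examples).** Let $d^2/S\to0$ and $\gamma=\gamma_S\in(0,1/2]$. There are posteriors for which $2H=(1+o_{\mathbb P}(1))\gamma/(1+\gamma)$ and $w=1/(1+\gamma)+o_{\mathbb P}(1)$.

**Remark 9 (When to split).** Remark 23 of M26 suggests comparing the number of fitted parameters, here $k=d(d+3)/2$, with the effective overlap $n\beta$. When $w$ and $\beta$ are bounded below, Corollary 7 shows that the right comparison is with $S/\sqrt n$. If $n\asymp S$, coverage is lost already at $k\asymp\sqrt n$. If $n\asymp S^{1/3}$, even $k\asymp n^2$ is harmless.

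## 5 Discussion

A fitted Gaussian brings the dimension back into bridge sampling in two ways. Noise in the covariance caps the overlap for every posterior, at the scale $d^2/S$. Reuse of the draws adds a bias, which at moderate overlap matters once $d^4$ is comparable to $S$. The leverage correction addresses the second effect. Avoiding the first requires a different fit, such as one that uses structure or gradients (Micaletto and Vehtari, 2025).

The results have limitations.

- They do not cover Markov chain draws or other proposal families.
- The coverage statements are asymptotic, and we report no simulations.
- Corollary 3 bounds the overlap. It does not show that the estimate is inaccurate for every posterior.
- For nearly perfect proposals, and when $r\sqrt n$ is unbounded, Theorem 5 gives a rate but no normal limit.

## Appendix A. Proofs for Sections 2 and 3

Let $D=d+1$, $\tilde x=(1,x^\top)^\top$ and $\langle x\rangle=\tilde x\tilde x^\top$. The Gram matrix of a set of draws is the sum of their matrices $\langle X_j\rangle$. For at least $D$ draws it is almost surely positive definite. Write $\widehat M$ for the Gram matrix of all $S$ posterior draws, and $M_j=\widehat M-\langle X_j\rangle$.

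For positive definite $M$, define $\ell_M(x,y)=\tilde x^\top M^{-1}\tilde y$, $\ell_M(x)=\ell_M(x,x)$ and
$$G_M(x)=c_d\det(M/S)^{-1/2}e^{\{1-S\ell_M(x)\}/2},\qquad\pi_M=\frac{G_M}{p+G_M},$$
where $c_d$ is the standard Gaussian density at the origin.

Write $M=M_{00}\begin{pmatrix}1&\mu^\top\\\mu&\Sigma+\mu\mu^\top\end{pmatrix}$, $\tau=S/M_{00}$ and $\zeta_x=\sqrt\tau\,\Sigma^{-1/2}(x-\mu)$. Block inversion gives
$$S\ell_M(x,y)=\tau+\zeta_x^\top\zeta_y,\qquad G_M=\sqrt\tau\,e^{(1-\tau)/2}\,\mathcal N(\mu,\Sigma/\tau).\tag{3}$$
Thus $G_M$ has mass at most one, and $\zeta_x$ is standard Gaussian under its normalization. Also $G_{\widehat M}=\widehat g$ and $\ell_{\widehat M}(X_j)=h_j$. The rank-one update formulas give
$$\ell_j:=\ell_{M_j}(X_j)=\frac{h_j}{1-h_j},\qquad\det M_j=(1-h_j)\det\widehat M,\qquad G_{M_j}(X_j)=e^{-\omega_j}\widehat g(X_j).\tag{4}$$

**Proof of Lemma 1.** We have $\sum_jh_j=\operatorname{tr}(\widehat M^{-1}\widehat M)=D$. Since $Sh_j\ge1$,
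$$-\log(1-h_j)\le\frac{h_j}{1-h_j}\le\frac{Sh_j^2}{1-h_j}.$$
So $\omega_j\ge0$, and hence $W\le W^\circ$. ∎

**Proof of Theorem 2.** Let $\widehat g'$ be the fit from an independent sample of size $S$, with Gram matrix $\widehat M'$. By the Cauchy–Schwarz inequality in $L^2(\mathbb R^d)$,
$$\{\mathbb E\rho(p,\widehat g)\}^2\le\big\|\mathbb E\sqrt{\widehat g}\big\|_2^2=\mathbb E\rho(\widehat g,\widehat g').\tag{5}$$
Let $\bar\Sigma=(\widehat\Sigma+\widehat\Sigma')/2$ and $x=(\widehat\mu-\widehat\mu')^\top\bar\Sigma^{-1}(\widehat\mu-\widehat\mu')$. A Gaussian integral gives
$$\rho(\widehat g,\widehat g')=(\det\widehat\Sigma\det\widehat\Sigma')^{1/4}(\det\bar\Sigma)^{-1/2}e^{-x/8}.$$
The covariance of the pooled sample has determinant $(1+x/4)\det\bar\Sigma$, and $e^{-x/8}\le(1+x/4)^{-1/2}$. Therefore
$$\rho(\widehat g,\widehat g')\le\frac{(\det\widehat M\det\widehat M')^{1/4}}{\det\{(\widehat M+\widehat M')/2\}^{1/2}}.$$

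Condition on the unlabelled pooled sample $x_1,\dots,x_{2S}$. Put $u_k=(\widehat M+\widehat M')^{-1/2}\tilde x_k$, so that $\sum_ku_ku_k^\top=\mathrm{Id}$ and $\sum_k|u_k|^2=D$. Let $\epsilon_k=\pm1$ record which sample contains $x_k$, and let $B=\sum_k\epsilon_ku_ku_k^\top$. In these coordinates the two Gram matrices are $(\mathrm{Id}\pm B)/2$, so
$$\rho(\widehat g,\widehat g')\le\det(\mathrm{Id}-B^2)^{1/4}\le\exp(-\|B\|_F^2/4).\tag{6}$$
The $\epsilon_k$ have the law of independent uniform signs conditioned on summing to zero. That event has probability at least $1/(2\sqrt S)$. We may therefore treat the signs as independent, at the price of a factor $2\sqrt S$ in exceptional probabilities.

We use Talagrand's inequality (Ledoux, 2001, Corollary 4.10). If $F$ is a convex $\kappa$-Lipschitz function of independent signs, then
$$\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/(16\kappa^2)}.$$
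Integrating this bound gives $\operatorname{med}F\ge(\mathbb EF^2)^{1/2}-8\kappa$.

Apply it to $F=\|B\|_F$ as a function of the signs in a set $T$, with the other signs fixed. Then $\mathbb EF^2\ge V_T:=\sum_{k\in T}|u_k|^4$. We may take $\kappa=\max_{k\in T}|u_k|$, because every matrix $A$ satisfies
$$\sum_{k\in T}(u_k^\top Au_k)^2\le\kappa^2\sum_k|Au_k|^2=\kappa^2\|A\|_F^2.$$
Hence
$$\mathbb P\big(\|B\|_F\le\sqrt{V_T}-8\kappa-t\big)\le4e^{-t^2/(16\kappa^2)}.\tag{7}$$

Let $\delta'=\delta/4$ and $T_0=\{k:|u_k|^2\le S^{-1/4}\}$. Below, $S$ is large and $c>0$ depends only on $\delta$.

*Case 1: $\sum_{k\in T_0}|u_k|^2\ge(1-\delta')D$.* Take $T=T_0$. Then $\kappa\le S^{-1/8}$, and Cauchy–Schwarz gives $\sqrt{V_T}\ge(1-\delta')D/\sqrt{2S}\ge1/2$. By (7), except with probability $4e^{-cS^{1/4}}$,
$$\|B\|_F^2\ge(1-\delta')^2V_T\ge(1-\delta)\frac{d^2}{2S}.$$

*Case 2: otherwise.* Let $T$ contain all indices. Then $\kappa\le1$ and $V_T\ge\delta'DS^{-1/4}\ge\delta'S^{1/4}$. By (7), $\|B\|_F^2\ge\delta'S^{1/4}/4$ except with probability $4e^{-cS^{1/4}}$.

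In either case, (6) bounds the conditional mean of $\rho(\widehat g,\widehat g')$ by $e^{-(1-\delta)d^2/(8S)}+e^{-2S^{1/5}}$. Now apply (5) and take square roots. ∎

**Proof of Corollary 3.** In (a), Theorem 2 and (2) give $\mathbb En\le\frac S2(d^{-2}+e^{-S^{1/5}})\to0$. In (b), both terms in Theorem 2 decay faster than every power of $d$, since $S>d$. ∎

**Proof of Theorem 4.** By affine equivariance, take $p=\mathcal N(0,\mathrm{Id})$. Put $B=\widehat\Sigma-\mathrm{Id}$, $\nu=\widehat\Sigma^{1/2}\widehat\mu$ and $J=d^2/(4S)$.

Standard Wishart estimates give $\|B\|_{\rm op}=O_{\mathbb P}(\sqrt{d/S})$. They also show that $\|B\|_F^2$ has mean $(4+o(1))J$ and variance $O(d^2/S^2)$. Moreover $|\widehat\mu|^2=O_{\mathbb P}(d/S)$.

At $x=\widehat\mu+\widehat\Sigma^{1/2}z$, the log ratio $\Lambda=\log(p/\widehat g)$ equals $-\mathcal K+Q(z)$, where
$$\mathcal K=\tfrac12(\operatorname{tr}B-\log\det\widehat\Sigma+|\widehat\mu|^2)=(1+o_{\mathbb P}(1))J,\qquad Q(z)=-\tfrac12(z^\top Bz-\operatorname{tr}B)-\nu^\top z.$$

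(a) For fixed $s\in[0,1]$,
$$\log\mathbb E_{\widehat g}e^{s\Lambda}=-s\mathcal K+\tfrac s2\operatorname{tr}B-\tfrac12\log\det(\mathrm{Id}+sB)+\tfrac{s^2}2\nu^\top(\mathrm{Id}+sB)^{-1}\nu=J\{s^2-s+o_{\mathbb P}(1)\}.$$
Taking $s=1/2$ gives $\log\rho=-(1+o_{\mathbb P}(1))J/4$, where $\rho=\rho(p,\widehat g)$.

Under the density $q=\sqrt{p\widehat g}/\rho$, we get $\log\mathbb E_qe^{s\Lambda}=J\{s^2+o_{\mathbb P}(1)\}$ for $|s|\le1/2$. Chernoff's bound then gives $q(|\Lambda|>\delta J)=o_{\mathbb P}(1)$ for each $\delta>0$. Since $4H=\rho\,\mathbb E_q[1/\cosh(\Lambda/2)]$, it follows that $\log H=\log\rho+o_{\mathbb P}(J)$.

(b) Under $\widehat g$, $Q$ is centred with variance $\|B\|_F^2/2+|\nu|^2=(2+o_{\mathbb P}(1))J$. It is asymptotically normal by Lyapunov's theorem, because $\|B\|_{\rm op}$ and $|\nu|$ tend to zero. So, for fixed $x$, the fraction of proposal draws with $Q\le x\sqrt{2J}$ tends to $\Phi(x)$ in probability.

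Now consider $z_j=\widehat\Sigma^{-1/2}(X_j-\widehat\mu)$. By the polar decomposition of a Gaussian matrix, $z_j$ is independent of the fit. It is distributed as $d$ coordinates of a uniform point on the sphere of radius $\sqrt{S-1}$ in $\mathbb R^{S-1}$. Its moments of order at most three are those of a standard Gaussian, and its fourth moments are $(S-1)/(S+1)$ times the Gaussian ones. Given the fit, $Q(z_j)$ is therefore centred, with variance at most $(2+o_{\mathbb P}(1))J$.

Fix $\kappa>2$. By the inequalities of Chebyshev and Markov, with probability at least $1-4/\kappa^2-o(1)$, at least three quarters of the posterior draws satisfy $|Q|\le\kappa\sqrt{2J}$. We work on this event.

The log odds of a draw at $c^\star+t$ is $t-\Lambda$. At $t_\pm=-\mathcal K\pm2\kappa\sqrt{2J}$ we obtain
$$W(c^\star+t_+)/S\le\Phi(-2\kappa)-\tfrac34+o_{\mathbb P}(1),\qquad W(c^\star+t_-)/S\ge\Phi(2\kappa)-\tfrac14-o_{\mathbb P}(1).$$
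Thus $t_-\le\Delta\le t_+$, outside an event of vanishing probability.

It follows that proposal draws with $Q>3\kappa\sqrt{2J}$ have $\widehat\pi=o(1)$, and those with $Q<-3\kappa\sqrt{2J}$ have $\widehat\pi=1-o(1)$. Each group is a fraction $\Phi(-3\kappa)+o_{\mathbb P}(1)$ of the proposal sample. So $\widehat n$ and $\widehat n_{\rm eff}$ are at least $c_\kappa S$ for some $c_\kappa>0$. Since $\kappa$ is arbitrary, (1) completes the proof. ∎

## Appendix B. A limit theorem for leave-one-out sums

In this appendix and the next, Assumptions 1 and 2 hold, except in the proof of Proposition 8. In particular $d^2\le64S\log S$ for large $S$.

Choose a deterministic $K\to\infty$ such that $K\le(\log S)^{1/4}$ and $K/n\to0$ in probability. Put
$$L=K\log S,\qquad\eta=\frac1{KL},\qquad R_0=8D+L.$$
Then $KR_0/(\eta S)=o(r+S^{-1/2})$, which tends to zero.

A quantity is *negligible* if it is $O(S^{-m})$ for every $m$. An example is $e^{-cL}$ with $c>0$ fixed. Constants $C$ may depend on fixed integers and polynomials, but not on $S$, $d$ or $p$. All statements are for large $S$. Matrices $M$ are positive definite with $M_{00}\ge S/2$, so that $\tau\le2$ in (3).

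### B.1 Weighted draws have Gaussian tails

For $\mathbf y=(y_1,\dots,y_q)$, let $\Xi_M(x;\mathbf y)$ be the squared norm of the projection of $\sqrt S\,M^{-1/2}\tilde x$ onto the span of the vectors $M^{-1/2}\tilde y_l$. By (3), under the normalized $G_M$, the variable $\Xi_M$ is stochastically at most $2+\chi^2_q$, and $S\ell_M$ is stochastically at most $2+\chi^2_d$.

We have $p\pi_M\le G_M$ and $\mathbb P(\chi^2_k>2k+x)\le e^{-x/4}$. By Cauchy–Schwarz, for fixed $q$ and $s$,
$$\int_{\{\Xi_M>L\}\cup\{S\ell_M>R_0\}}(1+\Xi_M)^se^{\Xi_M/8}\,\pi_M\,p\quad\text{is negligible, uniformly in }M\text{ and }\mathbf y.\tag{8}$$

Let $M'=M+\sum_lt_l\langle y_l\rangle$ with $t_l\in[0,1]$, and let $\theta=\sum_l\ell_M(y_l)$. In coordinates where $M=\mathrm{Id}$, the increment is positive semidefinite, acts only on the span above, and has trace at most $\theta$. Hence
$$\frac{\ell_M(x)}{1+\theta}\le\ell_{M'}(x)\le\ell_M(x),\qquad\Xi_{M'}(x;\mathbf y)\le\Xi_M(x;\mathbf y),\qquad\pi_{M'}(x)\le\pi_M(x)\,e^{\theta\,\Xi_M(x;\mathbf y)/2}.\tag{9}$$

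Finally, let $M$ be the Gram matrix of $S-q$ posterior draws, and let $X$ be a further draw. The leverage of $X$ in the combined sample is $\ell_M(X)/\{1+\ell_M(X)\}$, and the leverages sum to $D$. By exchangeability,
$$\mathbb E\min\{1,\ell_M(X)\}\le\frac{2D}{S-q+1}.\tag{10}$$

### B.2 Derivatives with respect to the fit

Let $\partial_yF(M)=\frac{d}{dt}F(M+t\langle y\rangle)|_{t=0}$ and $\partial_{\mathbf y}=\partial_{y_1}\cdots\partial_{y_s}$. Write $F\prec A$ if, for each fixed $s\ge0$,
$$|\partial_{\mathbf y}F(M)|\le C\,A(M)\prod_{l=1}^sL\ell_M(y_l)\qquad\text{for all }M\text{ and }\mathbf y.$$
By the product rule, $F\prec A$ and $F'\prec A'$ imply $FF'\prec AA'$. By the chain rule, a positive $F$ with $F\prec F$ satisfies $F^s\prec F^s$ for each fixed real $s$.

Since $\ell_{M+t\langle y\rangle}(y)\le\ell_M(y)$, integration over $t\in[0,1]$ gives
$$\begin{aligned}F\prec1&\ \Longrightarrow\ |F(M+\langle y\rangle)-F(M)|\le CL\min\{1,\ell_M(y)\},\\ F\prec F&\ \Longrightarrow\ |\log F(M+t\langle y\rangle)-\log F(M)|\le CL\,\ell_M(y).\end{aligned}\tag{11}$$

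Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Define
$$\chi_M(x)=\chi\big(\ell_M(x)/\eta\big),\qquad a(M)=P\pi_M+\frac KS,\qquad\lambda(M)^{-2}=Sa(M)+\Big\{\frac{KR_0\,a(M)}\eta\Big\}^2.$$
Then
$$\lambda\le K^{-1/2},\qquad S\lambda^2a\le1,\qquad\lambda a\le\frac\eta{KR_0},\qquad\lambda(\widehat M)^{-1}=(1+o_{\mathbb P}(1))\sqrt n+o_{\mathbb P}(nr).\tag{12}$$

**Lemma 10 (Derivative bounds).** Let $\psi$ be a fixed polynomial with $\psi(0)=0$, and let $\psi_M=\psi\circ\pi_M$. For fixed $s\ge0$ and $p(x)>0$,
$$|\partial_{\mathbf y}\psi_M(x)|\le C\pi_M(x)\{1+\Xi_M(x;\mathbf y)\}^s\prod_l\ell_M(y_l),\qquad|\partial_{\mathbf y}\chi_M(x)|\le C\prod_l\ell_M(y_l).$$
Moreover $P\psi_M\prec a$, $P[\chi_M\psi_M]\prec a$, $P\chi_M\prec1$, $a\prec a$ and $\lambda\prec\lambda$.

*Proof.* We have $\partial_y\ell_M(x,x')=-\ell_M(x,y)\ell_M(y,x')$ and $\partial_y\log\det M=\ell_M(y)$. So for $s\ge1$, $\partial_{\mathbf y}\log G_M(x)$ is a fixed linear combination of the products
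$$\ell_M(y_1,y_2)\cdots\ell_M(y_s,y_1)\qquad\text{and}\qquad S\,\ell_M(x,y_1)\ell_M(y_1,y_2)\cdots\ell_M(y_s,x)$$
over the orderings of $\mathbf y$. We have $S\ell_M(x,y_l)^2\le\Xi_M\,\ell_M(y_l)$. With Cauchy–Schwarz, this bounds each product in absolute value by $(1+\Xi_M)\prod_l\ell_M(y_l)$.

The log odds of $\pi_M$ is $\log G_M-\log p$. Every derivative of $\psi_M$ with respect to the log odds is at most $C\pi_M$ in absolute value. The chain rule now gives the first bound.

For the second bound, $|\partial_{\mathbf y}\ell_M(x)|\le C\ell_M(x)\prod_l\ell_M(y_l)$, and the derivatives of $\chi$ vanish unless $\ell_M(x)\le\eta$.

These bounds justify differentiation under $P$. By (8), $P[\pi_M(1+\Xi_M)^s]\le CL^sa(M)$. The remaining claims follow from the product and power rules for $\prec$. ∎

### B.3 Moments

**Lemma 11 (Leave-one-out sums).** With $\psi$ as in Lemma 10, let
$$T=\lambda(\widehat M)\Big\{\sum_j\psi_{M_j}(X_j)-S\,P\psi_{\widehat M}\Big\},\qquad V(M)=S\lambda(M)^2\operatorname{Var}_p\psi_M.$$
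Let $\boldsymbol\Gamma$ be a vector of finitely many functions, each $\prec1$. Suppose that $(V,\boldsymbol\Gamma)(\widehat M)\Rightarrow(V_\infty,\boldsymbol\Gamma_\infty)$ along a subsequence. Then, jointly along that subsequence, $T\Rightarrow\sqrt{V_\infty}\,Z$, where $Z$ is standard normal and independent of $(V_\infty,\boldsymbol\Gamma_\infty)$. In particular $T=O_{\mathbb P}(1)$.

*Proof.* By Lemma 10 and (12), $V\prec1$. We first replace the summands by centred ones that vanish at draws of high leverage, and then compute moments.

*Step 1: truncation.* Define
$$\xi_0(x;M)=\lambda\{\psi_M(x)-P\psi_M\},\qquad\xi(x;M)=\lambda\,\chi_M(x)\{\psi_M(x)P\chi_M-P[\chi_M\psi_M]\}.$$
Both have mean zero under $p$, and $\xi(x;M)=0$ when $\ell_M(x)\ge\eta$. With $\bar\chi(M)=1-P\chi_M$,
$$|\xi-\xi_0|\le C\lambda\big\{\bar\chi\,\pi_M+a(1-\chi_M)+(1-\chi_M)\pi_M+P[(1-\chi_M)\pi_M]\big\}.$$
Since $R_0\le\eta S/2$, (8) shows that $P[(1-\chi_M)\pi_M]$ is negligible. Up to negligible terms, therefore,
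$$P|\xi-\xi_0|\le C\lambda a\bar\chi,\qquad S\,P(\xi-\xi_0)^2\le C\bar\chi.\tag{13}$$
If $M$ is the Gram matrix of $S-q$ draws, (10) gives $\mathbb E\bar\chi(M)\le CD/(\eta S)$.

Let $U=\sum_j\xi(X_j;M_j)$. By (12) and (13), replacing $\xi$ by $\xi_0$ in this sum costs at most $C/K+o(1)$ in $L^1$. Next,
$$\sum_j\xi_0(X_j;M_j)-T=\sum_j\{\lambda(M_j)-\lambda(\widehat M)\}\psi_{M_j}(X_j)-\sum_j\{\lambda(M_j)P\psi_{M_j}-\lambda(\widehat M)P\psi_{\widehat M}\}.$$

In the first sum on the right, the terms with $S\ell_j>R_0$ are negligible in $L^1$, by (8). For the other terms, (11) gives $|\lambda(M_j)-\lambda(\widehat M)|\le C\lambda(M_j)LR_0/S$. Their total in $L^1$ is at most $CLR_0\sup(\lambda a)\le C/K^2$.

In the second sum, $\lambda P\psi_M\prec\lambda a$ and $\sum_j\min(1,\ell_j)\le2D$. By (11), that sum is at most $CLD\sup(\lambda a)\le C/K^2$ in absolute value. Hence $\mathbb E|T-U|\to0$.

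It now suffices to prove that, for each fixed integer $m\ge1$ and each $\Gamma\prec1$,
$$\mathbb E[U^m\Gamma(\widehat M)]=\mathbb E[Z^m]\;\mathbb E[V(\widehat M)^{m/2}\Gamma(\widehat M)]+o(1).\tag{14}$$
Indeed, monomials in $(V,\boldsymbol\Gamma)$ are $\prec1$, and the claimed limit law is determined by its moments.

*Step 2: interpolation.* Expand $U^m$ over the set partitions of $\{1,\dots,m\}$. Consider a partition with block sizes $m_1,\dots,m_q$, and let $M$ be the Gram matrix of $X_{q+1},\dots,X_S$. For $t\in[0,1]^q$, put
$$M(t)=M+\sum_{l\le q}t_l\langle X_l\rangle,\qquad M_i(t)=M(t)-t_i\langle X_i\rangle,\qquad F(t)=\Gamma(M(t))\prod_{i\le q}\xi(X_i;M_i(t))^{m_i}.$$
The partition contributes $S(S-1)\cdots(S-q+1)\,\mathbb EF(\mathbf 1)$.

Let $\Omega=\{\max_{i\le q}\ell_M(X_i)\le2\eta\}$. Off $\Omega$, $F$ vanishes identically. To see this, let $i$ attain the maximum, with value $\ell>2\eta$. Then (9) gives $\ell_{M_i(t)}(X_i)\ge\ell/(1+q\ell)\ge\eta$ for all $t$.

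On $\Omega$, (11) and $L\eta\to0$ show that $\lambda$ and $a$ at $M_i(t)$ are within constant factors of their values at $M$. Let $\Xi_i=\Xi_M(X_i;(X_l)_{l\le q,\,l\ne i})$. By (9), $\pi_{M_i(t)}(X_i)\le\pi_M(X_i)e^{q\eta\Xi_i}$. Define
$$e_i=\lambda(M)\big[\pi_M(X_i)\mathbf 1\{S\ell_M(X_i)\le R_0\}+a(M)\big],$$
$$\nu_i=\mathbf 1_\Omega\,\mathbf 1\{\Xi_i>L\text{ or }S\ell_M(X_i)>R_0\}\,(1+\Xi_i)^q\sup_t\pi_{M_i(t)}(X_i).$$
On $\Omega$ we have $\Xi_i\le S\ell_M(X_i)\le S$, so $\nu_i\le(1+S)^q$. Applying (8) conditionally on all draws except $X_i$ shows that $\mathbb E\nu_i$ is negligible.

For $J\subseteq\{1,\dots,q\}$, let $\partial_J$ differentiate once in each $t_l$ with $l\in J$. By Lemma 10 and (9), on $\Omega$,
$$|\partial_J\,\xi(X_i;M_i(t))|\le C(e_i+\nu_i)\prod_{l\in J}L\ell_M(X_l).$$
The product rule gives
$$\sup_t|\partial_JF(t)|\le C\,\mathbf 1_\Omega\prod_{i\le q}e_i^{m_i}\prod_{l\in J}L\ell_M(X_l)+\nu,\qquad\mathbb E\nu\text{ negligible}.\tag{15}$$
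Given $M$, the main term in (15) is a product of independent factors, one for each $i$.

*Step 3: partitions other than pairings.* Take $J=\{i:m_i=1\}$. If $t_i=0$ for some $i\in J$, then $X_i$ appears in $F(t)$ only through its own centred factor, so $\mathbb EF(t)=0$. By inclusion–exclusion,
$$\mathbb EF(\mathbf 1)=\mathbb E\int_{[0,1]^J}\partial_JF\,dt_J,$$
with the other coordinates set to one. We bound the factors of (15) using (12). For $m_i\ge2$,
$$S\,\mathbb E[e_i^{m_i}\mid M]\le CS\lambda^{m_i}a\le CK^{-(m_i-2)/2}.$$
For $m_i=1$, put $\bar\ell=P[\ell_M\mathbf 1\{\ell_M\le2\eta\}]$. Then
$$S\,\mathbb E\big[e_iL\ell_M(X_i)\mathbf 1\{\ell_M(X_i)\le2\eta\}\mid M\big]\le L\lambda a\,(R_0+S\bar\ell)\le K^{-2}(1+S\bar\ell/D).$$

The variable $S\bar\ell/D$ has a bounded $q$th moment. Indeed, on $\Omega$, (9) gives $\ell_M(X_i)\le2h_i$. By exchangeability and $\sum_jh_j=D$,
$$\mathbb E\bar\ell^{\,q}=\mathbb E\Big[\mathbf 1_\Omega\prod_{i\le q}\ell_M(X_i)\Big]\le2^q\,\mathbb E[h_1\cdots h_q]\le\frac{(2D)^q}{S(S-1)\cdots(S-q+1)}.$$
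So a partition with any block of size other than two contributes $o(1)$.

*Step 4: pairings.* There are $\mathbb EZ^m$ pairings, each with $q=m/2$. Applying (15) with $|J|=1$ gives
$$S^q\,\mathbb E|F(\mathbf 1)-F(\mathbf 0)|\le CL\eta+o(1)\to0.$$
Moreover,
$$S^q\,\mathbb E[F(\mathbf 0)\mid M]=\Gamma(M)\{S\,P\xi(\cdot\,;M)^2\}^q.$$
Recall that $V=S\,P\xi_0^2$ is bounded and that $\mathbb E\bar\chi(M)\to0$. By (13), the last display differs from $\Gamma(M)V(M)^q$ by $o(1)$ in $L^1$.

Finally $\Gamma V^q\prec1$. By (10) and (11), replacing $M$ by $\widehat M$ changes its mean by at most $CLD/S\to0$. This proves (14). ∎

## Appendix C. Proofs for Section 4

We use the following elementary fact, as does M26. Shifting the log odds of a responsibility $\pi$ by $u$ multiplies each of
$$\pi,\qquad1-\pi,\qquad\pi(1-\pi)\qquad\text{by a factor in }[e^{-|u|},e^{|u|}].\tag{16}$$

**Proof of Theorem 5.** (a) By (4), the corrected responsibility of $X_j$ at $c^\star$ is $\pi^\circ_j=\pi_{M_j}(X_j)$. Lemma 11 and (12) give
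$$\sum_j\pi_j^\circ=n\{1+O_{\mathbb P}(\varepsilon)\},\qquad\sum_j\pi_j^\circ(1-\pi_j^\circ)=n\{w+O_{\mathbb P}(\varepsilon)\}.\tag{17}$$
Given the posterior draws, the sums of $1-\pi$ and of $\pi(1-\pi)$ over the proposal draws have means $n$ and $n(1-w)$. Their variances are at most $n$. Hence $W^\circ(c^\star)=O_{\mathbb P}(n\varepsilon)$ and $-W^{\circ\prime}(c^\star)=(1+o_{\mathbb P}(1))n$.

By (16), $1-e^{-|\Delta^\circ|}\le|W^\circ(c^\star)/W^{\circ\prime}(c^\star)|=o_{\mathbb P}(1)$. A second use of (16) gives
$$\Delta^\circ=(1+o_{\mathbb P}(1))\,W^\circ(c^\star)/n=O_{\mathbb P}(\varepsilon).\tag{18}$$
The corrected versions of $\widehat n$ and $\widehat{\mathcal I}$ are therefore both $(1+o_{\mathbb P}(1))n$. Since $2n/S=I$, (1) gives $n\widehat\sigma_\circ^2=\beta+o_{\mathbb P}(1)$.

(b) Write $\lambda=\lambda(\widehat M)$. By (12) and the hypothesis on $r\sqrt n$, $\lambda^2n\to1$ in probability.

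We have $\lambda W^\circ(c^\star)=T'-T$. Here $T$ is the variable of Lemma 11 for $\psi(x)=x$, and $T'=\lambda[\sum_i\{1-\pi(Y_i)\}-n]$. Given the posterior draws, $T'$ is a sum of independent centred terms bounded by $K^{-1/2}$. Its conditional variance is $V'=\lambda^2n\beta-V(\widehat M)\le1$. Its conditional characteristic function at $s$ is therefore $e^{-s^2V'/2}+o(1)$, uniformly in the posterior draws.

Take $\boldsymbol\Gamma=(S\lambda^2P\pi_M,\ S\lambda^2P\pi_M^2,\ P\pi_M)$. At $\widehat M$ this vector equals $(\lambda^2n,\ \lambda^2n(1-w),\ I/2)$, and $V$ and $V'$ are polynomials in it. Pass to any subsequence on which it converges in law. Lemma 11 and the conditional characteristic function give, jointly,
$$W^\circ(c^\star)/\sqrt n\Rightarrow\sqrt{\beta_\infty}\,Z,$$
with $Z$ standard normal and independent of the limit of $(w,I)$. Since $1/\beta$ is tight, $\beta_\infty>0$ almost surely. The claim follows from (18) and part (a). ∎

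Call an index $j$ *typical* if $|S\ell_j-d|\le2\sqrt{dL}+3L$.

**Lemma 12 (Self-influence).**

(a) Uniformly over typical $j$, $\omega_j=(1+o(1))b+o(S^{-1/2})$.

(b) The sum of the uncorrected responsibilities $\pi(X_j)$ over atypical $j$ is $o_{\mathbb P}(1)$.

*Proof.* In terms of $R=S\ell_j$,
$$\omega_j=\omega(R):=\frac{R^2}{2(S+R)}-\frac12\log\Big(1+\frac RS\Big).$$

(a) If $d\ge L^2$, a typical index has $R=(1+o(1))d=o(S)$, so $\omega_j=(1+o(1))b$. If $d<L^2$, both $\omega_j$ and $b$ are $O(L^4/S)$.

(b) Condition on $M=M_j$, and write $M^x=M+\langle x\rangle$ and $R=S\ell_M(x)$. By (4),
$$p(x)\pi_{M^x}(x)\le G_{M^x}(x)=e^{\omega(R)}G_M(x).$$
We treat three ranges of $R$.

*Atypical $R\le R_0$.* Here $e^{\omega(R)}\le e^{R_0^2/(2S)}=S^{O(1)}$. Lemma 1 of Laurent and Massart (2000) gives $\mathbb P(|\chi^2_d-d|>2\sqrt{dL}+2L)\le2e^{-L}$. By (3), the integral over this range is negligible.

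*The range $R_0<R\le S$.* Here $\omega(R)\le R/4\le3R/8-R_0/8$. By (3), $\int e^{3R/8}G_M\le e^{3/4}2^d$. The integral over this range is thus at most $Ce^{-L/8}$.

*The range $R>S$.* An extreme outlier can have responsibility close to one under its own fit. We show that the overlap of that fit is then negligible, by bounding
$$\mathbb E\big[\pi(X_j)\mathbf 1\{\ell_j>1\}\,P\pi\mid M\big]=\iint_{\ell_M(x)>1}p(x)\pi_{M^x}(x)\,p(y)\pi_{M^x}(y)\,dx\,dy.\tag{19}$$
Call $(x,y)$ *linked* if $\ell_{M^x}(y)\le1$ and $\ell_{M^x}(x,y)^2\ge e^{-L}$.

On unlinked pairs, bound the integrand by $p(x)G_{M^x}(y)$. In this range $\ell_{M^x}(x)>1/2$. By (3), for $y\sim G_{M^x}$, the variable $S\ell_{M^x}(x,y)$ is Gaussian with variance $S\ell_{M^x}(x)-1\ge1$. Unlinked pairs therefore contribute at most $Se^{-L/2}+\mathbb P(1+\chi^2_d>S)$, which is negligible.

On linked pairs, bound the integrand by $G_{M^x}(x)p(y)$. Since $\ell_M(x,y)=\{1+\ell_M(x)\}\ell_{M^x}(x,y)$, Cauchy–Schwarz gives
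$$\ell_M(y)\ge\ell_M(x,y)^2/\ell_M(x)\ge e^{-L}\{1+\ell_M(x)\}.$$
Hence $\det M^x\le e^L\det M^y$. Computing $\det(M+\langle x\rangle+\langle y\rangle)$ in two ways gives
$$\{1+\ell_{M^y}(x)\}\det M^y=\{1+\ell_{M^x}(y)\}\det M^x\le2\det M^x.$$
So $\ell_{M^y}(x)\le2e^L$ and $\det M^y\le2\det M^x$.

For fixed $y$, the first of these inequalities confines $x$ to an ellipsoid of volume at most $(8Se^L)^{d/2}\det(M^y/S)^{1/2}$. The second gives $G_{M^x}(x)\le3\det(M^y/S)^{-1/2}e^{-S/4}$. Linked pairs therefore contribute at most $3(8Se^L)^{d/2}e^{-S/4}$. This is negligible because $dL=o(S)$.

Thus (19) is negligible. Combining the three ranges and summing over $j$, the mean of $P\pi\cdot\sum_{j\text{ atypical}}\pi(X_j)$ is negligible. Since $P\pi=n/S\ge1/S$ with probability tending to one, (b) follows. ∎

**Proof of Theorem 6.** Both estimators are finite with probability tending to one. Let $u=\widehat c^{\,\circ}-\widehat c\ge0$ and $\mathcal I^\circ=-W^{\circ\prime}(\widehat c^{\,\circ})=(1+o_{\mathbb P}(1))n$. Let $\bar\pi_j$ be the corrected responsibility of $X_j$ at $\widehat c^{\,\circ}$, and put $v_j=\bar\pi_j(1-\bar\pi_j)$. Since $\pi_j^\circ\le\pi(X_j)$, Lemma 12(b) and (16)–(18) give
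$$\sum_{j\text{ typical}}v_j=n\{w+O_{\mathbb P}(\varepsilon)\}.$$

Since $W(\widehat c)=0$, we have $W^\circ(\widehat c)=\sum_j\delta_j$. Here $\delta_j\ge0$ is the uncorrected minus the corrected responsibility of $X_j$ at $\widehat c$. Integrating (16) gives
$$\mathcal I^\circ(1-e^{-u})\le\sum_j\delta_j\le\mathcal I^\circ(e^u-1),\qquad v_je^{-u}(1-e^{-\omega_j})\le\delta_j\le v_je^u(e^{\omega_j}-1).\tag{20}$$

(a) Keep only the typical terms in (20). By Lemma 12(a),
$$e^u(e^u-1)\ge(1-o_{\mathbb P}(1))\,w(1-e^{-b})-O_{\mathbb P}(\varepsilon).$$
We have $1-e^{-b}\ge0.63\min(b,1)$, and $e^u(e^u-1)\le1.7u$ for $u\le1/3$. Hence $u\ge\frac13w\min(b,1)-O_{\mathbb P}(\varepsilon)$, the case $u>1/3$ being trivial. Since $\Delta=\Delta^\circ-u$, this proves the first claim.

Next, $\widehat n=\sum_i\{1-\pi_{\widehat c}(Y_i)\}$ is at least the same sum at $\widehat c^{\,\circ}$, which is $(1+o_{\mathbb P}(1))n$. The second claim follows from (1).

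(b) Now $b\to0$. For atypical $j$, $\delta_j\le\pi_{\widehat c}(X_j)\le e^{|\Delta^\circ|}\pi(X_j)$, so these terms total $o_{\mathbb P}(1)$. For typical $j$, $\delta_j\le(e^{\omega_j}-1)\bar\pi_j$, so these terms total $o_{\mathbb P}(n)$. The first inequality in (20) gives $u=o_{\mathbb P}(1)$.

The upper and lower bounds in (20) then agree to first order, and
$$nu=(1+o_{\mathbb P}(1))\sum_{j\text{ typical}}v_j\omega_j+o_{\mathbb P}(1)=(1+o_{\mathbb P}(1))\,nwb+o_{\mathbb P}(n\varepsilon).$$
This is the stated expansion.

Apart from the atypical draws, the fitted log odds of the two estimators differ by $o_{\mathbb P}(1)$ uniformly. So $\widehat n/n\to1$ and $\widehat{\mathcal I}/n\to1$ in probability, and (1) gives $n\widehat\sigma^2=\beta+o_{\mathbb P}(1)$. ∎

**Proof of Corollary 7.** Note that $b^2n=d^4H/(2S)$ and $n\le S$. Also $r\le2b+\log^4S/S$, as one sees by comparing $d$ with $\log^2S$.

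(a) Here $b\to0$, $b\sqrt n\to0$ and $r\sqrt n\to0$ in probability. Theorems 5 and 6(b) give $\Delta/\widehat\sigma\Rightarrow\mathcal N(0,1)$.

(b) Here $d^4/S\to\infty$, so $r=o(b)$. Also $b\sqrt n\to\infty$ and $\varepsilon\to0$, so $\varepsilon=o_{\mathbb P}(\min(b,1))$. By Theorem 6(a), $\Delta+z_{1-\alpha/2}\widehat\sigma<0$ with probability tending to one.

(c) Sufficiency follows from (a). For necessity, pass to a subsequence on which $d^2/\sqrt S\to\kappa\in(0,\infty]$. If $\kappa=\infty$, part (b) applies, because $w\ge I/2$.

If $\kappa<\infty$, pass to a further subsequence on which $(w,I)\Rightarrow(w_\infty,I_\infty)$. Theorems 5 and 6(b) give $\Delta/\widehat\sigma\Rightarrow Z-\theta$, where
$$\theta=\frac\kappa2\,w_\infty\Big\{\frac{I_\infty}{2(1-I_\infty)}\Big\}^{1/2}$$
is almost surely positive and independent of $Z$. The limiting coverage is $\mathbb P(|Z-\theta|\le z_{1-\alpha/2})<1-\alpha$. ∎

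**Proof of Proposition 8.** Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. For an integer $m$, let $C_m$ be the set on which the fractional part of $m\Phi(x_1)$ is less than $\gamma$. Take $p=\phi\,\mathbf 1_{C_m}/\gamma$. For $k=1,2$,
$$P\pi^k=\int\gamma^{-1}\mathbf 1_{C_m}F_k(\widehat g),\qquad F_k(g)=\phi\Big(\frac{\gamma g}{\phi+\gamma g}\Big)^k,\qquad|F_k(g)-F_k(g')|\le k\gamma|g-g'|.$$

Fix $S$ and let $m\to\infty$. Then $\gamma^{-1}\mathbf 1_{C_m}\to1$ in the weak-$*$ topology of $L^\infty$, and $p$ converges weakly to $\phi$. Under a Skorokhod coupling, $\widehat g$ converges in $L^1$ to the fit $\widehat g_0$ from $S$ standard Gaussian draws. Hence $P\pi^k\to\int F_k(\widehat g_0)$ almost surely. Choose $m=m_S$ so that both differences are at most $\gamma/S$ with probability at least $1-1/S$.

The divergence $\mathrm{KL}(\widehat g_0\|\phi)$ is the quantity $\mathcal K$ in the proof of Theorem 4, and it is $O_{\mathbb P}(d^2/S)$. By Pinsker's inequality, $\|\widehat g_0-\phi\|_1=o_{\mathbb P}(1)$. Therefore $P\pi^k=\{\gamma/(1+\gamma)\}^k+o_{\mathbb P}(\gamma)$. The claims follow from $2H=P\pi$ and $w=1-P\pi^2/P\pi$. ∎
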